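# Convergence rates and a fixed penalty parameter for the smoothed k-th power penalty method with subanalytic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a smoothed $k$-th power penalty algorithm whose subproblems are solved only to approximate stationarity. For $k>1/2$, a coercive objective and bounded penalty function values, Binh and Yan showed that its limit points are Fritz John points when the penalty parameter tends to infinity. We keep the last two assumptions and allow every $k>0$. For subanalytic $C^1$ constraints, and without any constraint qualification, we obtain rates for infeasibility and complementarity in terms of an exponent $\theta>0$. We also show that one sufficiently large, fixed penalty parameter suffices when $k\le\theta$. For polynomial constraints of degree at most $d\ge2$ in $n$ variables, one can take $\theta=1/D$ with an explicit $D\le 2^{n-1}d^n$. The proof rests on a Łojasiewicz inequality that holds for all nonnegative combinations of the gradients of the violated constraints. The threshold $1/D$ is optimal for $n$ constraints when $n\le2$, and optimal up to a factor depending only on $n$ for larger $n$.

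## 1 Introduction

The problem studied in this paper is

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I=\{1,\dots,m\},\quad x\in\mathbb R^n,
$$

with $f$ and $g_i$ of class $C^1$. We write $F_0$ for the feasible set, and put

$$
\varphi(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad I^+(x)=\{i\in I: g_i(x)>0\}.
$$

The $k$-th power penalty function of $(P)$, in the form used for smoothing [5, 23], is

$$
F(x,\rho)=f(x)^k+\rho\sum_{i\in I}\max\{g_i(x),0\}^k,\qquad k>0.
$$

Throughout, $f\ge0$, and $f>0$ if $k<1$. For subanalytic data on a compact set and small $k$, penalties of this kind are exact for global minimizers without a constraint qualification [17]. An algorithm, however, usually computes only approximate stationary points of a smoothed function.

Binh and Yan [5, Theorem 3.1] treated such stationary points for $k>1/2$. Assuming that $f$ is coercive, that the smoothed penalty values are bounded and that $\rho\to\infty$, they proved that all limit points are feasible Fritz John points. Their theorem gives no rate.

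Stronger conclusions for related methods usually rest on regularity of the constraints. Liu, Wang and Zhao [15] use a generalized Mangasarian–Fromovitz condition, and Zuo et al. [24] use regularity conditions for a smoothed exact penalty. For augmented Lagrangian methods, Andreani et al. [1] and Kanzow and Krüger [11] bound the multipliers under a linear error bound or a Polyak–Łojasiewicz condition. Andreani, Martínez and Svaiter [2] need only a Łojasiewicz-type inequality for the quadratic infeasibility measure to show that the complementarity residual tends to zero.

Explicit Łojasiewicz exponents are known for a polynomial [7], for a maximum of polynomials [13, 14], and for semialgebraic functions [3]. They depend on the degree of the function. For example, applying [7] to $\sum_i\max\{g_i,0\}^r$, with $r\ge2$ an integer and $\deg g_i\le d$, leads to the number $d(3rd-3)^{n-1}$. These results do not directly cover the smoothed penalty of [5], which contains a logarithm and arbitrary real powers.

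We work with the following extension of the smoothing function of [5]. For $k>0$, $q>\max\{1,k\}$ and $0<\epsilon\le1$, let

$$
p_\epsilon(t)=\begin{cases}
0,& t\le0,\\[2pt]
\dfrac{k\epsilon^k+\epsilon}{q}\,(t/\epsilon)^q,&0\le t\le\epsilon,\\[6pt]
t^k-\epsilon^k+\epsilon\ln(t/\epsilon)+\dfrac{k\epsilon^k+\epsilon}{q},&t\ge\epsilon .
\end{cases}\tag{1}
$$

The function of [5] is the case $k>1/2$, $q=2k$.

Our main tool is the inequality

$$
\sum_{i\in I^+(x)}\mu_i\,g_i(x)^{1-\theta}\le C_0\Big\|\sum_{i\in I^+(x)}\mu_i\nabla g_i(x)\Big\|\qquad\text{for all }\mu\ge0,\tag{2}
$$

for $x$ in a compact set and $\varphi(x)$ small. Since $\mu$ is arbitrary, neither $\theta$ nor $C_0$ depends on the penalty or on its smoothing. We prove (2) with some $\theta>0$ for subanalytic constraints. For polynomials of degree at most $d$, where $d\ge2$, we prove it with $\theta=1/D$, where

$$
D=\max_{1\le r\le\min\{m,n\}}\binom{n-1}{r-1}d^r(d-1)^{n-r}\ \le\ \binom{n-1}{\lfloor (n-1)/2\rfloor}d^n.\tag{3}
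$$

The numbers in this maximum are the critical point counts that Kollár [13] used to bound the growth of $\max_i g_i$ at an isolated zero. To our knowledge, the inequality (2) with this exponent, uniform in the weights and controlling each constraint separately, is new.

From (2) we derive the main result, Theorem 3.1. It contains the convergence theorem of [5]. For subanalytic constraints it adds rates, bounds on rescaled multipliers, and convergence with a fixed penalty parameter when $k\le\theta$. The objective need only be $C^1$.

Section 2 gives the properties of (1) and proves (2). Section 3 contains the algorithm and its convergence theorem. Section 4 examines sharpness through examples, and Section 5 concludes.

## 2 Smoothing function and a joint gradient inequality

The smoothed penalty function is

$$
F_\epsilon(x,\rho)=f(x)^k+\rho\sum_{i\in I}p_\epsilon(g_i(x)).
$$

**Lemma 2.1.** *The function $p_\epsilon$ is $C^1$ and nondecreasing, and $p_\epsilon(t)\to\max\{t,0\}^k$ for each $t$ as $\epsilon\to0$. Moreover:*

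*(a) $tp_\epsilon'(t)\ge k\epsilon^{k-q}t^q$ for $0\le t\le\epsilon$, and $tp_\epsilon'(t)\ge kt^k$ for $t\ge\epsilon$;*

*(b) $p_\epsilon(t)\ge kt^q/q$ for $0\le t\le1$;*

*(c) if $k\le1$, then $p_\epsilon(t)\le(2/k)\min\{t^k,\epsilon^{k-q}t^q\}$ for $t\ge0$.*

*Proof.* The function $tp_\epsilon'(t)$ equals $(k\epsilon^k+\epsilon)(t/\epsilon)^q$ on $[0,\epsilon]$ and $kt^k+\epsilon$ on $[\epsilon,\infty)$. Since $q>1$, this gives smoothness, monotonicity and (a). The limit is read off from (1).

By (a), $tp_\epsilon'(t)\ge kt^q$ on $[0,1]$. If $k\le1$, then $\epsilon\le\epsilon^k$, so $tp_\epsilon'(t)\le2\min\{t^k,\epsilon^{k-q}t^q\}$. Integration gives (b) and (c). ∎

**Definition 2.2.** A number $\theta\in(0,1]$ is a *joint exponent* on a compact set $K$ if there are $C_0,\tau>0$ such that (2) holds for every $x\in K$ with $\varphi(x)\le\tau$.

For nonempty $S\subseteq I$, let

$$
A_S=\Big\{(x,w)\in K\times(0,1]^S:\ g_i(x)>0\ (i\in S),\ \Big\|\sum_{i\in S}w_i\frac{\nabla g_i(x)}{g_i(x)}\Big\|\le1\Big\}.
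$$

**Lemma 2.3.** *Let $\theta\in(0,1]$. If $w_i\le Cg_i(x)^\theta$ on $A_S$ for all $S$ and all $i\in S$, then $\theta$ is a joint exponent on $K$.*

*Proof.* Let $\mu\ge0$ have nonempty support $S\subseteq I^+(x)$. Put

$$
R=\Big\|\sum_{i\in S}\mu_i\nabla g_i\Big\|+\sum_{i\in S}\mu_ig_i,\qquad w_i=\frac{\mu_ig_i}{R}.
$$

Then $(x,w)\in A_S$, so $\mu_ig_i^{1-\theta}\le CR$. If $\varphi(x)\le\tau$, summation gives

$$
\sum_{i\in S}\mu_ig_i^{1-\theta}\le mC\Big\|\sum_{i\in S}\mu_i\nabla g_i\Big\|+mC\tau^\theta\sum_{i\in S}\mu_ig_i^{1-\theta}.
$$

It remains to choose $\tau$ with $mC\tau^\theta\le1/2$. ∎

**Theorem 2.4.** *If the $C^1$ functions $g_i$ are subanalytic, in particular if they are real analytic, then a joint exponent exists on every compact set.*

*Proof.* We may take $K$ to be a closed ball. Then $A_S$ is bounded and subanalytic [4, 8].

Let $(\bar x,\bar w)\in\overline{A_S}$ with $g_i(\bar x)=0$. By curve selection, there is an analytic arc $(x(t),w(t))$ starting at this point and lying in $A_S$ for small $t>0$. Each $g_l(x(t))$, $l\in S$, has a Puiseux expansion with leading exponent $a_l\ge0$, and $a_i>0$. Hence

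$$
\sum_{l\in S}\bar w_la_l=\lim_{t\downarrow0}\ t\Big\langle\sum_{l\in S}w_l(t)\frac{\nabla g_l(x(t))}{g_l(x(t))},\,x'(t)\Big\rangle=0 .
$$

All terms on the left are nonnegative, so $\bar w_i=0$.

The Łojasiewicz inequality [4] states that if $u,v$ are continuous subanalytic functions on a compact subanalytic set and $v^{-1}(0)\subseteq u^{-1}(0)$, then $|u|\le C|v|^\theta$ for some $C,\theta>0$. Apply it to $w_i$ and $g_i$ on $\overline{A_S}$. Take the least of $1$ and the finitely many resulting exponents, and use Lemma 2.3. ∎

To make $\theta$ explicit for polynomials, we pass to complex varieties. The variety of logarithmic differentials used below, and the linear relations among the weights on its boundary, go back to Kashiwara and Kawai [12]; see also [6]. Reading Łojasiewicz exponents from polar curves is an idea of Teissier [21]. Bounding an order of vanishing by a number of critical points follows Kollár [13].

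We use three standard facts (see [9, 10, 18, 20]). A map germ is called *finite* if the base point is isolated in its fibre.

- **(F1)** A normal variety or normal analytic germ is smooth at a general point of each prime divisor. A meromorphic function on it with nonnegative order along all prime divisors is holomorphic. Normalization is a finite surjective map.
- **(F2)** A finite map from a germ of pure dimension $e$ to $\mathbb C^e$ sends neighbourhoods of the base point to neighbourhoods of its image. Let $\Psi$ be a morphism from an irreducible $e$-dimensional variety to $\mathbb C^e$, and let $\deg\Psi$ be the number of points in a general fibre (zero if $\Psi$ is not dominant). It follows that every finite fibre has at most $\deg\Psi$ points.
- **(F3)** A square bihomogeneous system on $\mathbb P^a\times\mathbb P^b$ with bidegrees $(d_l,e_l)$ has at most as many isolated solutions as the coefficient of $\alpha^a\beta^b$ in $\prod_l(d_l\alpha+e_l\beta)$.

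One local computation will be used repeatedly. Let $w_i$ and $g_i\not\equiv0$ be holomorphic on a normal space, and suppose that $\alpha=\sum_iw_i\,dg_i/g_i$ is holomorphic on its smooth part. At a general point of a prime divisor $Z=\{\zeta=0\}$, write $g_i=\zeta^{a_i}u_i$, where $a_i=\operatorname{ord}_Zg_i$ and the $u_i$ are units. Then

$$
\alpha=\Big(\sum_ia_iw_i\Big)\frac{d\zeta}{\zeta}+\sum_iw_i\frac{du_i}{u_i}.\tag{4}
$$

Writing $\alpha|_Z$ for the pullback to $Z$, we obtain

$$
\sum_ia_iw_i=0\ \text{ on }Z,\qquad \alpha|_Z=\sum_iw_i\frac{du_i}{u_i}\Big|_Z.\tag{5}
$$

In the next two lemmas, $g_1,\dots,g_s$, with $s\le m$, are nonzero polynomials of degree at most $d$, and $d\ge2$.

We define finite families $\mathcal L_s,\dots,\mathcal L_1$ of irreducible $n$-dimensional subvarieties of $\mathbb C^n\times\mathbb C^n$. The family $\mathcal L_s$ has the single member $\mathbb C^n\times\{0\}$. For $\Lambda\in\mathcal L_r$, let $V_r(\Lambda)$ be the Zariski closure of

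$$
\{(x,v+\mu\nabla g_r(x)):(x,v)\in\Lambda,\ \mu\in\mathbb C\}.
$$

It is irreducible and contains $\Lambda$, so it either equals $\Lambda$ or has dimension $n+1$. The family $\mathcal L_{r-1}$ consists of the members of $\mathcal L_r$, together with the components of $V_r(\Lambda)\cap\{g_r=0\}$ for all $\Lambda\in\mathcal L_r$ such that $\dim V_r(\Lambda)=n+1$ and $g_r\not\equiv0$ on $V_r(\Lambda)$.

Given $J\subseteq\{1,\dots,n\}$, put $z(x,\xi)=(x_J,\xi_{J^c})\in\mathbb C^n$. For a subvariety $\Lambda\subseteq\mathbb C^{2n}$ and an index set $T$, define $\Psi_{\Lambda,T}:\Lambda\times\mathbb C^T\to\mathbb C^n\times\mathbb C^T$ by

$$
\Psi_{\Lambda,T}(x,v,\mu)=\Big(z\Big(x,\,v+\sum_{i\in T}\mu_i\nabla g_i(x)\Big),\ (g_i(x))_{i\in T}\Big).
$$

**Lemma 2.5.** *For every $J$, every $\Lambda\in\mathcal L_r$ and every nonempty $T\subseteq\{1,\dots,r\}$, we have $\deg\Psi_{\Lambda,T}\le D$.*

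*Proof.* We use descending induction on $r$. Let $r=s$, and put $\nu=n-|J|$ and $e=|T|$. If $e>\nu$, the map $x\mapsto(x_J,g_T(x))$ is not dominant, so the degree is zero. Otherwise a general fibre is the finite solution set of

$$
g_i(x)=b_i\quad(i\in T),\qquad \sum_{i\in T}\mu_i\nabla_{J^c}g_i(x)=c,
$$

with $x_J$ fixed and $c\ne0$.

Replace the last equation by the $\nu-1$ equations saying that its left side lies in $\mathbb Cc$. The map $(x,\mu)\mapsto(x_{J^c},[\mu])$ identifies the fibre with an open subset of the solution set of the new system in $\mathbb P^\nu\times\mathbb P^{e-1}$, so its points are isolated solutions. There are $e$ equations of bidegree $(d,0)$ and $\nu-1$ of bidegree $(d-1,1)$. By (F3), the number of points is at most

$$
\binom{\nu-1}{e-1}d^e(d-1)^{\nu-e}\le D.
$$

For the induction step, only the new members of $\mathcal L_{r-1}$ need attention. Let $\emptyset\ne T\subseteq\{1,\dots,r-1\}$. Let $V=V_r(\Lambda)$ have dimension $n+1$, and let $W=V\cap\{g_r=0\}$ have pure dimension $n$. Consider

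$$
\Theta=(\Psi_{V,T},g_r):V\times\mathbb C^T\to\mathbb C^{n+|T|+1}.
$$

The map $\Psi_{\Lambda,T\cup\{r\}}$ is the composition of $\Theta$ with a dominant map between irreducible varieties of equal dimension. Hence $\deg\Theta\le D$. A general fibre of $\Psi_{W,T}$ is finite, and it is also a fibre of $\Theta$. By (F2) it has at most $D$ points. The same bound then holds for each component of $W$. ∎

Now put $\omega_1=1$ and $\omega=(\omega_2,\dots,\omega_s)$. Let $X$ be the normalization of the Zariski closure of

$$
\Big\{(x,\xi,\sigma,\omega):\ \prod_ig_i(x)\ne0,\ \ \xi=\sigma\sum_{i=1}^s\omega_i\frac{\nabla g_i(x)}{g_i(x)}\Big\}\subseteq\mathbb C^{2n+s}.\tag{6}
$$

It is irreducible of dimension $n+s$, and on it $\xi\cdot dx=\sigma\sum_i\omega_i\,dg_i/g_i$.

**Lemma 2.6.** *For each component $E$ of $\{\sigma=0\}\subset X$, we have $\operatorname{ord}_Eg_1\le D\operatorname{ord}_E\sigma$.*

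*Proof.* Put $a=\operatorname{ord}_Eg_1$ and $b=\operatorname{ord}_E\sigma$. We may assume $a>0$. We shall send the weights $\omega_s,\dots,\omega_2$ to zero one at a time without changing the ratio $a/b$, and then count points on the remaining curve.

*Step 1: a slice.* For a component $E'$ of $\{\sigma=0\}$, let $\Lambda_{E'}$ be the closure of its image under $(x,\xi)$. By (5), $\xi\cdot dx$ pulls back to zero on $E'$. Thus $\Lambda_{E'}$ is isotropic for $\sum_l d\xi_l\wedge dx_l$, and its dimension is at most $n$. The image of $E$ in $\mathbb C^{2n+s}$ is closed and has dimension $n+s-1$. It therefore equals $\Lambda_E\times\{0\}\times\mathbb C^{s-1}$, and $\dim\Lambda_E=n$.

Let $L$ be the tangent space at a general point of $\Lambda_E$. Choose $J$ so that $x_J$ gives coordinates on the projection of $L$ to the $x$-space. A vector of $L$ with $x_J=0$ and $\xi_{J^c}=0$ has $x=0$, and isotropy then gives $\xi_J=0$. So $z=(x_J,\xi_{J^c})$ is dominant on $\Lambda_E$.

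Let $E^\circ\subseteq E$ be a dense Zariski open set at whose points $g_1^b/\sigma^a$ is a unit on $X$. For dimension reasons, there are nonzero polynomials $R_1(z,\sigma,\omega)$ and $R_2(z,\omega)$ that vanish on $\{\prod_i g_i=0\}\subset X$ and on $E\setminus E^\circ$, respectively. A general $z^0\in\mathbb C^n$ has the following properties, the last one by Lemma 2.5:

- $z^0\in z(\Lambda_E)$, and $z^{-1}(z^0)$ meets each $\Lambda_{E'}$ in a finite set;
- $R_1(z^0,\cdot,\cdot)$ and $R_2(z^0,\cdot)$ are nonzero polynomials;
- for each $\Lambda\in\mathcal L_1$ and all but finitely many $t\in\mathbb C$, the fibre of $\Psi_{\Lambda,\{1\}}$ over $(z^0,t)$ has at most $D$ points.

Choose a point of $E$ with $z=z^0$ and $\omega=0$. By the first property, $(z,\sigma,\omega)$ is finite there. Hence the germs of $E\cap\{z=z^0\}$ and $X\cap\{z=z^0\}$ have pure dimensions $s-1$ and $s$. Take a component $G$ of the first germ, and let $(Y,P)$ be the normalization of a component of the second that contains $G$.

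The map $(\sigma,\omega):(Y,P)\to(\mathbb C^s,0)$ is finite. By (F2) and the second property, no $g_i$ vanishes identically on $Y$, and general points of $G$ lie in $E^\circ$. So $\operatorname{ord}g_1/\operatorname{ord}\sigma=a/b$ along some component of $\{\sigma=0\}\subset Y$. Since $z$ is constant on $Y$, the function $H=\sum_{l\notin J}\xi_l(x_l-x_l(P))$ satisfies

$$
dH=\sigma\sum_{i=1}^s\omega_i\frac{dg_i}{g_i},\qquad H(P)=0.\tag{7}
$$

*Step 2: $g_1^b/\sigma^a$ is a unit at $P$.* Let $Z$ be a prime divisor of the germ $Y$, and put $a_i=\operatorname{ord}_Zg_i$.

If $\sigma\not\equiv0$ on $Z$, then (5) gives $\sum_ia_i\omega_i=0$ on $Z$. Evaluating at $P$ gives $a_1=0$.

Suppose instead that $\sigma=\zeta^cu$ at a general point of $Z$, with $c\ge1$ and $u$ a unit. By (5), $H$ is constant on $Z$, hence zero there. By (4),

$$
\frac{\partial H}{\partial\zeta}=\zeta^{c-1}\Big(u\sum_ia_i\omega_i+O(\zeta)\Big).
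$$

Integrating in $\zeta$, we see that $H/\sigma$ has no pole along $Z$ and equals $\sum_ia_i\omega_i/c$ on $Z$.

By (F1), $H/\sigma$ is holomorphic at $P$. By continuity, $a_1/c=(H/\sigma)(P)$ for every component $Z$ of $\{\sigma=0\}$. This common value is $a/b$ by Step 1. Thus $g_1^b/\sigma^a$ has order zero along every prime divisor of $Y$, and it is a unit by (F1).

*Step 3: removing the weights.* Put $Y_s=Y$. For $r\ge2$, let $Y_{r-1}$ be the normalization of a component $Z$ of $\{\omega_r=0\}\subset Y_r$. Then $Y_r$ is an irreducible germ of dimension $r$, and $(\sigma,\omega_2,\dots,\omega_r)$ is finite on it. We claim that:

1. $g_1,\dots,g_r\not\equiv0$ on $Y_r$, and (7) holds on $Y_r$ with the sum taken over $i\le r$;
2. for some $\Lambda\in\mathcal L_r$, we have $(x,v_r)\in\Lambda$ at all points of $Y_r$ where $g_1\cdots g_r\ne0$, where
$$v_r=\xi-\sigma\sum_{i\le r}\omega_i\frac{\nabla g_i}{g_i}.$$

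Both statements hold for $r=s$, since $v_s=0$. Assume them for some $r\ge2$. By (5),

$$
\sigma\sum_{i<r}\omega_i\operatorname{ord}_Zg_i=0\quad\text{on }Z.
$$

By (F2), the values of $(\sigma,\omega_2,\dots,\omega_{r-1})$ on $Z$ fill a neighbourhood of zero. Hence $\operatorname{ord}_Zg_i=0$ for $i<r$. The second formula in (5) now gives statement 1 for $r-1$.

Next, $v_{r-1}=v_r+(\sigma\omega_r/g_r)\nabla g_r$. By continuity, $(x,v_{r-1})\in V_r(\Lambda)$ wherever $g_1\cdots g_{r-1}\ne0$ on $Y_r$. There are three cases.

- If $V_r(\Lambda)=\Lambda$, statement 2 holds for $r-1$ with the same $\Lambda$.
- If $g_r\not\equiv0$ on $Z$, then $v_{r-1}=v_r$ at general points of $Z$, and the same $\Lambda$ works again.
- Otherwise $\dim V_r(\Lambda)=n+1$ and $g_r\equiv0$ on $Z$. Also $g_r\not\equiv0$ on $V_r(\Lambda)$, because $g_r\not\equiv0$ on $Y_r$. As $Z$ is irreducible, $(x,v_{r-1})$ maps it, where defined, into one component of $V_r(\Lambda)\cap\{g_r=0\}$. This component belongs to $\mathcal L_{r-1}$.

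The claim follows.

*Step 4: counting.* The germ $Y_1$ is a disc. By Step 2, it has a coordinate $u$ in which

$$
g_1=u^e,\qquad \sigma=\gamma u^c(1+O(u)),\qquad \gamma\ne0,\qquad e/c=a/b .
$$

For small $t\ne0$, the roots of $u^e=t$ give at least $e/\gcd(e,c)\ge a/b$ distinct values of $\sigma$. Let $\Lambda\in\mathcal L_1$ be as in Step 3. Each root gives a point $(x,v_1,\sigma/t)$ in the fibre of $\Psi_{\Lambda,\{1\}}$ over $(z^0,t)$. The choice of $z^0$ therefore yields $a/b\le D$. ∎

**Theorem 2.7.** *Let $g_1,\dots,g_m$ be real polynomials of degree at most $d$, where $d\ge2$. Then $1/D$ is a joint exponent on every compact set $K\subset\mathbb R^n$.*

*Proof.* By Lemma 2.3, it is enough to prove $w_i^D\le Cg_i(x)$ on each nonempty $A_S$. There are finitely many sets $S$ and orderings of the weights. After relabelling, we may therefore assume $S=\{1,\dots,s\}$ and $w_1\ge\dots\ge w_s$. Then $w_i=t_1\cdots t_i$ with $t\in(0,1]^s$.

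Regard $t$ as a complex variable. Let $\widehat X$ be the normalization of the Zariski closure of

$$
\Big\{(x,\xi,t):\ \prod_ig_i(x)\ne0,\ \ \xi=\sum_{i=1}^sw_i\frac{\nabla g_i(x)}{g_i(x)}\Big\}.
$$

Let $E$ be one of the finitely many prime divisors of $\widehat X$ for which some $a_i=\operatorname{ord}_Eg_i$ is positive.

Apply (5) to $\alpha=\xi\cdot dx$. It shows that $\sum_ia_iw_i=0$ on $E$, and that $\xi\cdot dx$ is closed on the fibre of $t|_E$ through a general point. On that fibre $(x,\xi)$ is a finite map with isotropic image, so the fibre has dimension at most $n$. Since $\dim E=n+s-1$, we get

$$
\dim t(E)\ge s-1.\tag{8}
$$

*Case A: no $t_j$ vanishes identically on $E$.* Let $r$ be the least index with $a_r>0$. Then $Q_E=\sum_ia_iw_i/w_r$ is a polynomial in $t$ that vanishes on $E$. Its coefficients are nonnegative and its constant term is $a_r$. Hence $Q_E\ge1$ on $[0,1]^s$.

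*Case B: $t_j\equiv0$ on $E$ for some $j$.* We show that

$$
a_i\le D\operatorname{ord}_Ew_i\qquad(1\le i\le s).\tag{9}
$$

By (8), the $t_l$ with $l\ne j$ are algebraically independent on $E$. The relation $\sum_{i<j}a_iw_i=0$ therefore forces $a_i=0$ for $i<j$. It follows that

$$
\xi'=\sum_{l\ge j}w_l\frac{\nabla g_l}{g_l}=\xi-\sum_{l<j}w_l\frac{\nabla g_l}{g_l}
$$

is regular at a general point of $E$.

Fix $i\ge j$, and put $\sigma=w_i$ and $\omega_l=w_l/w_i$ for $l\ge j$. The $\omega_l$ are units at a general point of $E$. Let $X$ be the variety constructed in (6) from $g_j,\dots,g_s$, with $g_i$ listed first. The functions $(x,\xi',\sigma,\omega)$ define a dominant rational map $\widehat X\dashrightarrow X$. Since $\widehat X$ is normal, this map is regular at a general point of $E$.

On $E$, the coordinates $(x,\xi,t)$ are rational functions of $(x,\xi',\omega)$ and $t_1,\dots,t_{j-1}$. So the image of $E$ has dimension at least $n+s-j=\dim X-1$, and it is dense in a component $E'$ of $\{\sigma=0\}$. The restriction of $\operatorname{ord}_E$ to the function field of $X$ is then a positive multiple of $\operatorname{ord}_{E'}$. Lemma 2.6 gives (9).

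Finally, let $Q$ be the product of the polynomials $Q_E^{\max_i\operatorname{ord}_Eg_i}$ over all divisors in Case A. For each $i$, the function $Qw_i^D/g_i$ has no pole along any prime divisor. By (F1) it is holomorphic on $\widehat X$. Since normalization is finite, the subset of $\widehat X$ given by $x\in K$, $\|\xi\|\le1$, $t\in[0,1]^s$ is compact, and the function is bounded there. As $Q\ge1$ on this subset, we obtain $w_i^D\le Cg_i(x)$ at the required points of $A_S$. ∎

## 3 A smoothed penalty algorithm and its convergence

The following algorithm is that of [5], with two relaxations: the subproblems may be solved inexactly, and the value $N=1$ is allowed.

**Algorithm 3.1**

**Step 1:** Choose $x^0$, $k>0$, $q>\max\{1,k\}$, $\epsilon_1\in(0,1]$, $\rho_1>0$, $\eta\in(0,1)$, $N\ge1$, a tolerance $\epsilon>0$, and numbers $\beta_j\in[0,1]$ tending to zero. Set $j=1$.

**Step 2:** Find $x^j$ with $\|\nabla_xF_{\epsilon_j}(x^j,\rho_j)\|\le\beta_j$, for instance by a descent method started at $x^{j-1}$.

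**Step 3:** Stop if $\max\{\varphi(x^j),\beta_j\}\le\epsilon$. Otherwise set $\rho_{j+1}=N\rho_j$ and $\epsilon_{j+1}=\eta\epsilon_j$, increase $j$ by one, and return to Step 2.

For the convergence analysis we omit the stopping test. The multiplier estimates are $\mu_i^j=\rho_jp_{\epsilon_j}'(g_i(x^j))\ge0$, and they vanish for $i\notin I^+(x^j)$. For $\theta\in(0,1]$, put

$$
\delta_j=\begin{cases}
\big(\epsilon_j^{\,q-k}/\rho_j\big)^{1/(q-\theta)},&k\le\theta,\\[4pt]
\max\Big\{\big(\epsilon_j^{\,q-k}/\rho_j\big)^{1/(q-\theta)},\ \rho_j^{-1/(k-\theta)}\Big\},&k>\theta .
\end{cases}\tag{10}
$$

This sequence tends to zero geometrically if $N>1$ or $k\le\theta$.

**Theorem 3.1.** *Let $k>0$, and let $f(x)\to+\infty$ as $\|x\|\to\infty$. Suppose that the iterates of Algorithm 3.1 satisfy $F_{\epsilon_j}(x^j,\rho_j)\le M$ for some $M>0$. Let $K$ be the compact set of points at distance at most $1$ from $\{f^k\le M\}$.*

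*(i) The sequence $\{x^j\}$ is bounded. If $N>1$, every limit point $x^*$ is feasible, and there are $\lambda,\mu_i\ge0$, not all zero, with*

$$
\lambda\nabla f(x^*)+\sum_{i\in I}\mu_i\nabla g_i(x^*)=0,\qquad\mu_ig_i(x^*)=0\quad(i\in I).\tag{11}
$$

*Suppose in addition that $\theta$ is a joint exponent on $K$. Such a $\theta$ exists if the $g_i$ are subanalytic, and one may take $\theta=1/D$ if they are polynomials of degree at most $d$, $d\ge2$. Then there are $\bar\rho,C>0$, depending only on $f,g,k,q,M,\theta$, with the following properties.*

*(ii) At every iteration with $\rho_j\ge\bar\rho$,*

$$
\varphi(x^j)\le C\delta_j,\qquad \operatorname{dist}(x^j,F_0)\le C\delta_j^\theta,\qquad\sum_{i\in I}|\mu_i^jg_i(x^j)|\le C\delta_j^\theta,\tag{12}
$$

$$
\sum_{i\in I^+(x^j)}\mu_i^j\,g_i(x^j)^{1-\theta}\le C.\tag{13}
$$

*(iii) If $k\le\theta$ and $\rho_1\ge\bar\rho$, then $\varphi(x^j)\le\epsilon_j$ for every $j$, and all conclusions of (i) hold also for $N=1$.*

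*Proof.* (i) Since $p_{\epsilon_j}\ge0$, the iterates lie in the compact set $\{f^k\le M\}$. By Lemma 2.1(b),

$$
\frac kq\,\rho_j\min\{\varphi(x^j),1\}^q\le M.\tag{14}
$$

If $N>1$, it follows that $\varphi(x^j)\to0$, so all limit points are feasible. Step 2 gives

$$
\Big\|\nabla(f^k)(x^j)+\sum_i\mu_i^j\nabla g_i(x^j)\Big\|\le\beta_j.\tag{15}
$$

Divide by $1+\sum_i\mu_i^j$ and pass to a subsequence along which $x^j\to x^*$ and the normalized coefficients converge. We obtain $\alpha,\mu_i\ge0$ with

$$
\alpha+\sum_i\mu_i=1,\qquad \alpha\nabla(f^k)(x^*)+\sum_i\mu_i\nabla g_i(x^*)=0 .
$$

If $g_i(x^*)<0$, then $\mu_i^j=0$ eventually along the subsequence, so $\mu_i=0$. When $f(x^*)>0$, (11) holds with $\lambda=\alpha kf(x^*)^{k-1}$. When $f(x^*)=0$, we have $\nabla f(x^*)=0$, and (11) holds with $\lambda=1$ and $\mu=0$.

(ii) The assertions about the existence of $\theta$ are Theorems 2.4 and 2.7. Let $C_0,\tau$ be as in Definition 2.2, and set

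$$
B=C_0\Big(1+\max_K\|\nabla(f^k)\|\Big),\qquad\gamma=\frac{\theta}{2C_0}.
$$

Choose $\tau_1\in(0,1]$ with $\sqrt m\,\tau_1\le\tau$ and $(\sqrt m\,\tau_1)^\theta<\gamma$. Then choose

$$
\bar\rho>\max\Big\{\frac{qM}{k\tau_1^q},\ \frac Bk\Big\}.
$$

Let $\rho_j\ge\bar\rho$ and write $\varphi_j=\varphi(x^j)$. We may assume $\varphi_j>0$. By (14), $\varphi_j<\tau_1$. Hence (2) and (15) give (13) with constant $B$. Keeping only a most violated constraint, we get

$$
\rho_j\,\varphi_j\,p_{\epsilon_j}'(\varphi_j)\le B\varphi_j^\theta.
$$

If $\varphi_j\le\epsilon_j$, Lemma 2.1(a) yields $\varphi_j^{q-\theta}\le(B/k)\,\epsilon_j^{q-k}/\rho_j$. If $\varphi_j>\epsilon_j$, it yields

$$
k\rho_j\varphi_j^{k-\theta}\le B.\tag{16}
$$

For $k\le\theta$, (16) is impossible, because $\varphi_j\le1$ and $k\rho_j>B$. For $k>\theta$, it bounds $\varphi_j$ by a multiple of $\rho_j^{-1/(k-\theta)}$. This proves the first estimate in (12). The third follows from $\sum_i|\mu_i^jg_i(x^j)|\le B\varphi_j^\theta$.

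For the second estimate we use the standard passage from a gradient inequality to an error bound (see [19]). Let $h=(\sum_i\max\{g_i,0\}^2)^{1/2}$. At points of $K$ with $0<h\le\tau$, inequality (2) with $\mu_i=g_i/h$ gives $C_0\|\nabla h\|\ge h^{1-\theta}$. Thus $\|\nabla(h^\theta)\|\ge2\gamma$ there.

Let $y$ minimize $h(y)^\theta+\gamma\|y-x^j\|$ over $\mathbb R^n$. Comparison with $x^j$ shows that

$$
h(y)\le h(x^j)\le\tau,\qquad\|y-x^j\|\le h(x^j)^\theta/\gamma<1,
$$

so $y\in K$. If $h(y)>0$, minimality would give $\|\nabla(h^\theta)(y)\|\le\gamma$, a contradiction. Hence $y\in F_0$, and $\operatorname{dist}(x^j,F_0)\le(\sqrt m\,\varphi_j)^\theta/\gamma$.

(iii) Since (16) is impossible, $\varphi_j\le\epsilon_j$ for every $j$. All limit points are therefore feasible. The derivation of (11) from (15) did not use $N>1$. ∎

For global solutions of the subproblems we also get an estimate of the objective value. Unlike [5, Theorem 2.7], it does not assume that a penalty minimizer is feasible or $\epsilon$-feasible.

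**Corollary 3.2.** *Let $f$ be coercive and $F_0\ne\emptyset$, and let $f^*$ be the optimal value of $(P)$. Fix $M>0$ with $M\ge(f^*)^k$, and let $\theta$ be a joint exponent on the corresponding set $K$. If $x^j$ is a global minimizer of $F_{\epsilon_j}(\cdot,\rho_j)$ and $\rho_j\ge\bar\rho$, then*

$$
0\le f^*-f(x^j)\le C'\delta_j^\theta,
$$

*where $C'$ does not depend on $j$.*

*Proof.* Comparison with a solution of $(P)$ gives $f(x^j)^k\le F_{\epsilon_j}(x^j,\rho_j)\le(f^*)^k$. For the feasible point $y$ constructed above, the segment $[x^j,y]$ lies in $K$. Hence

$$
f^*\le f(y)\le f(x^j)+\|y-x^j\|\max_K\|\nabla f\|.\qquad∎
$$

**Remark 1.** If a feasible point $\hat x$ is known, the bound $M$ can be enforced independently of $\rho_j$ and $\epsilon_j$. Start the descent in Step 2 from whichever of $x^{j-1}$ and $\hat x$ has the smaller penalty value, as Lu and Zhang do in [16]. Any positive $M\ge f(\hat x)^k$ is then valid.

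**Remark 2.** Inequalities (13) and (15) say that

$$
\nabla(f^k)(x^j)+\sum_{i\in I^+(x^j)}\nu_i^j\,\nabla(g_i^\theta)(x^j)\to0
$$

with *bounded* multipliers $\nu_i^j=\mu_i^jg_i(x^j)^{1-\theta}/\theta$. If $\theta=1$, the $\mu_i^j$ themselves are bounded, and (11) holds with $\lambda>0$. In general $\lambda=0$ cannot be excluded, since a solution of $(P)$ need not be a KKT point.

## 4 Examples

The examples are worked out analytically. In both, $x^j$ is a global minimizer of $F_{\epsilon_j}(\cdot,\rho_j)$ and $f^*=2$, so the penalty values are bounded by $M=2^k$.

**Example 4.1.** We adapt the well-known chain of powers (see [13, Example 1]). Let $d\ge2$ and $m=n$, and consider

$$
\min\ f(x)=2-2x_n+\|x\|^2\quad\text{s.t.}\quad x_1^d\le0,\qquad x_i^d-x_{i-1}\le0\quad(2\le i\le n).
$$

Put $\theta_0=d^{-n}$. Induction on $i$ gives $x_i\le C\varphi(x)^{1/d^i}$ whenever $\varphi(x)\le1$. In particular $F_0\subseteq\{x_n\le0\}$, and $f^*=f(0)=2$. Along the curve $x(t)=(t^{d^{n-1}},\dots,t^d,t)$ we have $g_1=t^{d^n}$ and $g_i=0$ for $i\ge2$. So there is $c>0$ such that, for small $t>0$,

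$$
F_\epsilon(x(t),\rho)\le2^k-ct+\rho\,p_\epsilon(t^{d^n}).\tag{17}
$$

*The threshold on $k$.* Let $k>\theta_0$, and let $\rho_j=\rho$ be any fixed number. Choose a small $t$ with $\rho t^{kd^n}<ct$. By (17) and Lemma 2.1, $\limsup_jf(x^j)<2$. Every limit point is therefore infeasible. Thus the condition $k\le1/D$ in Theorem 3.1(iii) cannot be relaxed to admit any $k>d^{-n}$.

*The rates.* Let $0<k\le1$, define $\delta_j$ by (10) with $\theta=\theta_0$, and suppose that $\delta_j\to0$. For $0<a<1$, Lemma 2.1(c) gives

$$
\rho_jp_{\epsilon_j}(a\delta_j)\le\frac2k\,a^r\delta_j^{\theta_0}.
$$

Here $r=q$ or $r=k$, according to which term defines $\delta_j$, and in either case $r>\theta_0$. Fix a small $a$ and put $t=(a\delta_j)^{\theta_0}$ in (17). For large $j$ we get $f(x^j)\le2-c_1\delta_j^{\theta_0}$ with $c_1>0$, and hence $x_n^j\ge c_1\delta_j^{\theta_0}/2$. It follows that, for some $c_2>0$,

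$$
\varphi(x^j)\ge c_2\delta_j,\qquad\operatorname{dist}(x^j,F_0)\ge c_2\delta_j^{\theta_0},\qquad f^*-f(x^j)\ge c_2\delta_j^{\theta_0}.
$$

We have $D=d^n$ when $n\le2$, and also when $(n,d)=(3,2)$. In these cases the threshold is exact. For $k\le1$, the first two estimates in (12) and the estimate of Corollary 3.2 are then attained up to constants. For the other values of $n$ and $d$, the ratio $D/d^n$ is at most $\binom{n-1}{\lfloor(n-1)/2\rfloor}$.

**Example 4.2.** Smoothness alone does not give Theorem 3.1(iii). Let $n=m=1$ and $f(x)=2-2x+x^2$, and let $g_1(x)=e^{-1/x^2}$ with $g_1(0)=0$. The data are $C^\infty$, and $F_0=\{0\}$. For any $k>0$ and any fixed $\rho$, some small $t>0$ satisfies

$$
f(t)^k+\rho e^{-k/t^2}<2^k.
$$

As in Example 4.1, every limit point is infeasible. So no choice of $k$ permits a fixed penalty parameter.

## 5 Conclusions

For subanalytic $C^1$ constraints, a coercive objective and bounded penalty values, the smoothed $k$-th power penalty method has geometric rates of feasibility and complementarity when the penalty parameter grows geometrically. For small $k$, a sufficiently large fixed parameter gives geometric rates as well. No constraint qualification is needed, and the subproblems need only be solved to approximate stationarity. For polynomial constraints, the threshold on $k$ and the rate exponents are explicit.

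The constants $\bar\rho$ and $C$ have not been made explicit. The best threshold for $m\ge n$ lies between $1/D$ and $d^{-n}$, and we have determined it only when these two numbers agree. For background on the polar varieties behind the count (3), see [22].
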